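# Backstepping Control of Quasilinear Hyperbolic Continua Coupled Through the Flux and Application to Local Stabilization of Large-Scale Systems and Shear Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Backstepping for continua of hyperbolic PDEs has been developed for linear systems with a diagonal principal part. Fluid and traffic models are quasilinear, and their channels interact through the flux. We prove that one linear boundary feedback locally stabilizes such a continuum at every exponential rate, on a ball that depends on the rate. We assume that the system is symmetrizable with speeds bounded away from zero, that all but finitely many channels are convected rightward, and that the $m$ negative speeds are simple and actuated. Initial states are smooth and compatible.

The same gain stabilizes all sufficiently fine $n$-channel samplings of the continuum, provided they are uniformly symmetrizable. The guaranteed region of attraction, overshoot and rate do not depend on $n$. Uniform symmetrizability at the equilibrium is also shown to be necessary for uniform $L^2$ stability of the linearizations.

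As an application, a single downstream input locally stabilizes the nonlinear free-surface hydrostatic Euler equations over variable topography. This holds for subcritical downstream flows whose vorticity is positive, strictly monotone in depth and fixed on the bed and the surface. It holds uniformly for their fine constant-vorticity layerings.

## 1. Introduction

### 1.1. Motivation

Humaloja and Bekiaris-Liberis [1] showed that a kernel computed for an $\infty+m$ continuum stabilizes the corresponding linear $n+m$ systems for large $n$. Their motivating examples include multi-class traffic and water flow. Two features of these examples lie outside that theory.

First, the models are quasilinear. A linear design scales to large $n$ only if its region of attraction does not shrink as $n$ grows.

Second, the channels are coupled in the principal part. Every vehicle class responds to the gradient of the total density, and every fluid layer responds to the slope of the free surface. The leftward wave is then a collective mode that belongs to no single channel. The rightward speeds merge into continuous spectrum as $n\to\infty$, so the limit has no basis of eigenvectors.

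We ask whether a continuum kernel stabilizes such nonlinear systems with guarantees independent of $n$.

### 1.2. Literature

Continuum backstepping was introduced by Alleaume and Krstic [2] for $\infty+1$ systems and connected to large-scale systems in [3]. It was extended to $\infty+m$ systems in [1], to output feedback in [4], and to $\infty+\infty$ systems in [5]. All these works treat linear systems with a diagonal principal part.

For a fixed number of equations, local $H^2$ stabilization by backstepping is due to Coron, Vazquez, Krstic and Bastin [6] and to Hu, Vazquez, Di Meglio and Krstic [7]. These are the closest nonlinear results. They assume distinct speeds, use piecewise $C^2$ kernels, and do not give constants uniform in the dimension. Yang [8] treats finite symmetrizable systems in several space dimensions, assuming strict Lyapunov inequalities for the linearization.

Boundary control of open channels is usually based on the depth-averaged Saint-Venant equations [10]. Keeping the vertical shear leads to the hydrostatic Euler equations of Benney [11] and their semi-Lagrangian form [12]. Their hyperbolicity is studied in [13–15], and constant-vorticity layerings in [14]. Related Cauchy problems are solved in [16–18]. We know of no earlier boundary stabilization result for this model, or for quasilinear continua coupled through the flux.

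### 1.3. Contributions

Theorem 1 gives global existence and exponential decay for small data, with one set of constants for the continuum and all nearby systems in the same class. Theorem 2 constructs the kernels when the rightward speed is an arbitrary smooth, uniformly positive operator. Theorem 3 and Proposition 1 treat large-scale systems, and Theorem 4 treats shear flows.

The proof has to overcome two obstacles.

- Our kernels are only square integrable, so the transformed nonlinear system cannot be differentiated as in [6, 7]. We use backstepping only for an $L^2$ estimate that loses one derivative. A separate high-frequency estimate recovers it, using no spectral gap except the one between positive and negative speeds.
- Energy estimates are mean-square in the ensemble variable, while the nonlinearity requires a bound on every channel. We close the estimates in a norm that combines three mean-square derivatives with one uniform derivative.

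The target system is that of Auriol and Di Meglio [9]. Decoupling the two directions modulo lower-order terms is a classical idea [20]. The transient term in the control law follows [6].

### 1.4. Organization

Section 2 gives the design and the main result. Section 3 constructs the kernels, and Section 4 proves stability. Sections 5 and 6 treat large-scale systems and shear flows. Section 7 discusses limitations.

### 1.5. Notation

Let $(Y,\nu)$ be a finite measure space with $H=L^2(Y)$ separable, and let $X=L^\infty(Y)$. We write $|\cdot|$ for Euclidean, $H$ and operator norms, and $\|\cdot\|$ for the norm of $E=L^2(0,1;H)$. We put $H^k=H^k(0,1;H)$ and let $\|\cdot\|_\infty$ be the essential supremum over $(x,y)$. Stability is measured in
$$\|w\|_Z=\|w\|_{H^3}+\|w\|_\infty+\|w_x\|_\infty .\tag{1}$$
For a rate $\omega>0$ and functions on $0\le t\le T$, set
$$|d|_\omega^2=\int_0^Te^{2\omega t}|d|^2dt,\qquad \|z\|_\omega^2=\int_0^Te^{2\omega t}\|z\|^2dt,\qquad \|z\|_{\infty,\omega}=\operatorname*{ess\,sup}_te^{\omega t}\|z\|_\infty,$$
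$$[\![z]\!]=\sup_te^{\omega t}\|z(t)\|+\sup_x|z(\cdot,x)|_\omega .$$
Note that $\|z\|_\omega\le[\![z]\!]$. Finally, $\mathcal T=\{0\le\xi\le x\le1\}$.

## 2. Stabilization of Quasilinear $\infty+m$ Systems

### 2.1. Continua Coupled Through the Flux

Consider, for $w(t,x)\in X$ and $x\in[0,1]$,
$$w_t+A(x,w)w_x=f(x,w),\qquad w(t,0)\in\operatorname{ran}\Gamma,\qquad \ell w(t,1)=U(t).\tag{2}$$
Here $\Gamma:\mathbb R^m\to X$ and $\ell:H\to\mathbb R^m$ are bounded and linear, and
$$\begin{aligned}
(A(x,w)z)(y)&=a(x,y,w(y),r(y))\,z(y)+\int_Y b(x,y,\eta,w(y),w(\eta),r(y))\,z(\eta)\,d\nu(\eta),\\
f(x,w)(y)&=\hat f(x,y,w(y),r(y)),\qquad r(y)=\int_Y\gamma(x,y,\eta,w(\eta))\,d\nu(\eta).
\end{aligned}\tag{3}$$
The mean field $r$ takes values in a fixed Euclidean space. The kernel $b$ is the coupling through the flux. Fix a finite, possibly empty, set $Y_0$ of atoms of $\nu$.

**Assumption 1.** There is $R\ge1$ such that the following hold for $x\in[0,1]$ and $|w|_{L^\infty}\le1/R$.

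(i) The functions $a,b,\hat f,\gamma$ are measurable in $(y,\eta)$ and smooth in the other arguments. Each derivative is bounded, and those of orders $0$ to $5$ are bounded by $R$. Moreover, $\gamma(x,y,\eta,0)=0$ and $\hat f(x,y,0,0)=0$.

(ii) We have $a\ge1/R$ for $y\notin Y_0$.

(iii) We have $|A^{-1}|\le R$. There is a self-adjoint $S(x,w)\in\mathcal L(H)$, which is $R$-Lipschitz in $(x,w)\in[0,1]\times X$, such that $R^{-1}\le S\le R$ and $SA$ is self-adjoint.

The controller is computed from one such system, the *design model*, whose data carry the superscript $c$. Write $A^c(x)=A^c(x,0)$ and $f^c_w(x)=\partial_wf^c(x,0)$.

**Assumption 2.** The map $S^c(\cdot,0)$ is smooth. The negative spectrum of $A^c(x)$ consists of simple eigenvalues $-\mu_1(x)<\dots<-\mu_m(x)$, with total spectral projection $P^c(x)$. The map $P^c(0)\Gamma^c$ is injective, and $\ker\ell=\ker P^c(1)$.

**Remark 1.** Take $Y=[0,1]\sqcup Y_0$ with $m$ atoms, $b=0$ and $S=I$. Let $a=\lambda$ on $[0,1]$ and $a=-\mu_j$ on the atoms, let $\Gamma v=(Qv,v)$, and let $f$ be linear. This gives the systems of [1] whose coefficients are bounded and smooth in $x$.

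### 2.2. Kernel Equations with Operator-Valued Speeds

Conjugation by $S^c(x,0)^{1/2}$ makes $A^c(x)$ self-adjoint. Kato's unitary transformation function [21, §II.4.2] then makes its positive and negative spectral subspaces independent of $x$. We diagonalize only the negative block. This gives smooth isomorphisms $J(x):w\mapsto(u,v)\in H_+\times\mathbb R^m$, with $H_+$ a Hilbert space, in which the linearized design model reads
$$\begin{aligned}u_t+\Lambda u_x&=\Sigma u+Wv,& u(t,0)&=Qv(t,0),\\ v_t-Mv_x&=\Theta u+\Psi v,& v(t,1)&=U(t).\end{aligned}\tag{4}$$
Here $M=\operatorname{diag}(\mu_j)$ and $\Lambda(x)$ is self-adjoint and uniformly positive. All coefficients are bounded operators that are smooth in $x$. We have absorbed an invertible matrix into $U$, so that $\ell w=v$ at $x=1$.

We use the transformation
$$\beta=v-\mathcal V(u,v),\qquad \mathcal V(u,v)(x)=\int_0^x\big(K(x,\xi)u(\xi)+L(x,\xi)v(\xi)\big)d\xi,\tag{5}$$
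with target equation $\beta_t-M\beta_x=\Omega(x)\beta$. The kernel equations on $\mathcal T$ are
$$\begin{aligned}M(x)K_x-(K\Lambda(\xi))_\xi&=K\Sigma(\xi)+L\Theta(\xi)-\Omega(x)K,\\ M(x)L_x+(LM(\xi))_\xi&=KW(\xi)+L\Psi(\xi)-\Omega(x)L,\end{aligned}\tag{6}$$
with
$$\begin{gathered}MK(x,x)+K(x,x)\Lambda=-\Theta,\qquad L(x,0)M(0)=K(x,0)\Lambda(0)Q,\\ \Omega:=\Psi+ML(x,x)-L(x,x)M\quad\text{is lower triangular.}\end{gathered}\tag{7}$$
Theorem 2 solves these equations. It yields the bounded operator $F:E\to\mathbb R^m$,
$$Fw=\int_0^1\begin{bmatrix}K(1,\xi)&L(1,\xi)\end{bmatrix}J(\xi)w(\xi)\,d\xi.\tag{8}$$

### 2.3. Feedback Law and Stability Result

The following definition covers continua and finite systems together. A *plant* is a system (2), (3) on $(Y,\mathcal G,\nu)$, where $\mathcal G$ is a sub-$\sigma$-field, with the same $\ell$ as the design model. Its state spaces are the $\mathcal G$-measurable subspaces $H_{\mathcal G}\subset H$ and $X_{\mathcal G}\subset X$. If $\mathcal G$ is finite, the plant is a finite quasilinear system written in terms of step functions, as in [1, Lemma 4].

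The plant is *$\delta$-close* to the design model if, for all $x$, $z\in H_{\mathcal G}$ and $\alpha\in\mathbb R^m$,
$$|(A(x,0)-A^c(x))z|+|(\partial_wf(x,0)-f_w^c(x))z|\le\delta|z|,\qquad |(\Gamma-\Gamma^c)\alpha|_{L^\infty}\le\delta|\alpha|.\tag{9}$$

Given an initial state $w_0$, let $w_1,w_2,w_3$ be the initial values of $w_t,w_{tt},w_{ttt}$ computed from the PDE. Call $w_0$ *admissible* if $w_0\in C^\infty([0,1];X_{\mathcal G})$ and $w_j(0)\in\operatorname{ran}\Gamma$ for $j=0,1,2$. For example, every small smooth state vanishing near $x=0$ is admissible.

Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. The control law is
$$U(t)=Fw(t)+d(t),\qquad d(t)=\chi(t)\sum_{j=0}^2\big(\ell w_j(1)-Fw_j\big)\frac{t^j}{j!}.\tag{10}$$
The term $d$ only enforces compatibility at $(t,x)=(0,1)$ and vanishes for $t\ge1$.

**Theorem 1.** *Let the design model satisfy Assumptions 1 and 2. For every $\omega>0$ there are $\delta,C>0$, depending only on the design model, $R$ and $\omega$, with the following property. Consider any $\delta$-close plant that satisfies Assumption 1 with the bound $R$, for example the design model itself. For every admissible $w_0$ with $\|w_0\|_Z\le\delta$, the closed loop (2), (10) has a global solution, and*
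$$\|w(t)\|_Z\le Ce^{-\omega t}\|w_0\|_Z,\qquad t\ge0.\tag{11}$$
*It is unique among solutions with $|w|_{L^\infty}\le1/R$ and with $w_t,w_x$ bounded on bounded time intervals.*

The gain $F$ depends neither on $\omega$ nor on the plant. The proof is given in Section 4.

## 3. Well-Posedness of the Operator-Valued Kernels

We extend kernels by zero to $\xi>x$ and identify each row $K_i$ with a vector of $H_+$.

**Theorem 2.** *Under Assumptions 1 and 2, equations (6), (7) have a weak solution such that $x\mapsto(K,L)(x,\cdot)$ is continuous into $L^2$, and $K(\cdot,0)$ and $\Omega$ are square integrable. For any $(u,v)\in C^1([0,T];H^1(0,1;H_+\times\mathbb R^m))$, define the residuals*
$$g_+=u_t+\Lambda u_x-\Sigma u-Wv,\quad g_-=v_t-Mv_x-\Theta u-\Psi v,\quad g_0=(u-Qv)|_{x=0}.$$
*Then the function (5) satisfies*
$$\beta_t-M\beta_x=\Omega\beta+g_--\mathcal V(g_+,g_-)-K(x,0)\Lambda(0)g_0(t).\tag{12}$$

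We first solve one row with prescribed right-hand sides.

**Lemma 1 (Decoupled rows).** *Fix $i$ and consider on $\mathcal T$*
$$\begin{gathered}\mu_i(x)\partial_xK_i-\partial_\xi(K_i\Lambda)=s_+,\qquad \mu_i(x)\partial_xL_{ij}+\partial_\xi(\mu_j(\xi)L_{ij})=s_j,\\ K_i(x,x)=0,\quad L_{ij}(x,x)=0\ \ (j>i),\quad L_i(x,0)M(0)=K_i(x,0)\Lambda(0)Q+s_0(x).\end{gathered}\tag{13}$$
*If $s=(s_+,s_1,\dots,s_m)$ and $s_0$ are smooth and compactly supported in the interiors of their domains, there is a smooth solution. Put*
$$I(x)=\int_0^x(|K_i|^2+|L_i|^2)d\xi,\qquad I_\partial(x)=|K_i(x,0)|^2+\sum_{j<i}L_{ij}(x,x)^2.$$
*For all large $\lambda$, with $C$ independent of $\lambda$,*
$$\sup_xe^{-\lambda x}I+\int_0^1e^{-\lambda x}(I+I_\partial)\,dx\le\frac C\lambda\iint_{\mathcal T}e^{-\lambda x}|s|^2+C\int_0^1e^{-\lambda x}|s_0|^2.\tag{14}$$

*Proof.* Consider $k\mapsto(\Lambda k)_\xi$ on $\{k\in H^1(0,1;H_+):k(1)=0\}$. This operator is dissipative up to a constant, and its resolvent equation is an ODE solved from $\xi=1$. It therefore generates a semigroup.

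Use $\int_0^x\mu_i^{-1}$ as time and solve for $K_i$ on the unit square, starting from zero. The solution is smooth and vanishes near $x=0$. Since $\frac d{dx}\int_x^1|K_i|^2d\xi\le C\int_x^1|K_i|^2d\xi$, it vanishes for $\xi\ge x$.

A backward characteristic of $L_{ij}$ ends on $\xi=0$ or, only if $j>i$, on the diagonal. Hence $L_{ij}$ is determined. It is smooth because the data vanish near the corner.

Integration by parts gives
$$\frac d{dx}\int_0^x|K_i|^2\le-c|K_i(x,0)|^2+C\int_0^x(|K_i|^2+|K_i||s|),$$
$$\frac d{dx}\int_0^xL_{ij}^2\le\Big(1-\frac{\mu_j}{\mu_i}\Big)L_{ij}(x,x)^2+CL_{ij}(x,0)^2+C\int_0^x(L_{ij}^2+|L_{ij}||s|).$$
The diagonal term vanishes for $j\ge i$, and its coefficient is strictly negative for $j<i$. Add a large multiple of the first inequality to the others. For a quantity $\tilde I$ equivalent to $I$, Young's inequality gives
$$\tilde I'+cI_\partial\le\frac\lambda2\tilde I+\frac C\lambda\int_0^x|s|^2+C|s_0|^2,$$
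which integrates to (14). ∎

*Proof of Theorem 2.* By (14), the solution of (13) and its traces extend continuously to square-integrable data.

Suppose that the rows $j<i$ are known. By (7), row $i$ has the smooth diagonal data
$$K_i=-\Theta_i(\Lambda+\mu_i)^{-1},\qquad L_{ij}=-\Psi_{ij}/(\mu_i-\mu_j)\quad(j>i).$$
Subtract these functions, evaluated at $\xi$, from the unknowns. Row $i$ then takes the form (13), with $s_0$ fixed and $s$ depending on the unknowns.

We have $\Omega_{ii}=\Psi_{ii}$. For $j<i$, the entry $\Omega_{ij}=\Psi_{ij}+(\mu_i-\mu_j)L_{ij}(x,x)$ multiplies a known row that is bounded in $L^2_\xi$. Thus $s$ is affine in row $i$ and its traces, and differences satisfy $\int_0^x|s|^2\le C(I+I_\partial)$. By (14), the resulting map is a contraction for large $\lambda$. This constructs all rows.

For smooth kernels, integration by parts gives
$$\begin{aligned}\beta_t-M\beta_x={}&\big(\Theta+MK(x,x)+K(x,x)\Lambda\big)u+\big(\Psi+ML(x,x)-L(x,x)M\big)v\\&-K(x,0)\Lambda(0)u(t,0)+L(x,0)M(0)v(t,0)+g_--\mathcal V(g_+,g_-)\\&+\int_0^x\big(MK_x-(K\Lambda)_\xi-K\Sigma-L\Theta\big)u\,d\xi\\&+\int_0^x\big(ML_x+(LM)_\xi-KW-L\Psi\big)v\,d\xi.\end{aligned}$$
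Approximate the data $(s,s_0)$ of the fixed point as in Lemma 1. By (14), this identity passes to the limit in distributions. Substituting (6), (7) and $v=\beta+\mathcal V(u,v)$ gives (12). ∎

Apart from the boundedness of $F$, the next estimate is the only property of the kernels that we use.

**Lemma 2 (Robust $L^2$ estimate).** *For every $\omega>0$ there is $C$, independent of $T$, such that every $z\in C^1([0,T];H^1)$ satisfies*
$$\|z\|_\omega\le C\Big(\|z(0)\|+\|z_t+A^cz_x-f^c_wz\|_\omega+|\operatorname{dist}(z(\cdot,0),\operatorname{ran}\Gamma^c)|_\omega+|\ell z(\cdot,1)-Fz|_\omega\Big).\tag{15}$$

*Proof.* Denote the bracket by $\mathfrak d$ and put $(u,v)=Jz$. The forcing in (12) has $\|\cdot\|_\omega$-norm at most $C\mathfrak d$, and $\beta(t,1)=\ell z(t,1)-Fz(t)$. Since $\beta$ is bounded and $\beta_t\in L^2$, equation (12) gives $\beta_x\in L^2$.

Multiply (12) by $e^{2\omega t}M^{-1}\beta$ and integrate over $[0,T]\times[x,1]$:
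$$|\beta(\cdot,x)|_\omega^2\le C\mathfrak d^2+C\int_x^1(1+|\Omega(\xi)|)\,|\beta(\cdot,\xi)|^2_\omega\,d\xi.$$
Gronwall's lemma gives $\sup_x|\beta(\cdot,x)|_\omega\le C\mathfrak d$. Since $v(t,0)=\beta(t,0)$, we also have $|u(\cdot,0)|_\omega\le C\mathfrak d$.

Multiply the $u$-equation by $e^{2\omega t}u$, integrate over $[0,T]\times[0,x]$, and use $v=\beta+\mathcal V(u,v)$. This gives
$$|z(\cdot,x)|_\omega^2\le C\mathfrak d^2+C\int_0^x|z(\cdot,\xi)|^2_\omega\, d\xi.$$
A second application of Gronwall's lemma proves (15). ∎

## 4. Proof of Theorem 1

In this section $A,f,\Gamma,S$ belong to the plant, and functions take values in $H_{\mathcal G}$. Constants $C$ depend only on the design model, $R$ and $\omega$. In particular, they do not depend on $T$, $\delta$ or $\mathcal G$. We decrease $\delta$ finitely many times.

Put $B=A^{-1}$, $G=Bf$ and $D(x)=\partial_wG(x,0)$. The PDE becomes
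$$B(x,w)w_t+w_x=D(x)w+N(x,w),\tag{16}$$
where $N=G-Dw$ vanishes to second order at $w=0$.

Each of the operators $\mathcal O=A,B,D$, and $\mathcal O=\partial_wB[z_1]$ with $|z_1|_{L^\infty}\le1$, satisfies
$$|(\mathcal Oz)(y)|\le C(|z(y)|+|z|).\tag{17}$$
For $A$, $\partial_wA[z_1]$ and $\partial_wf$ this follows from (3). For $B$, it follows from $aBz=z-\int bBz\,d\nu$ outside $Y_0$ and from $|B|\le R$ on the atoms of $Y_0$. The remaining operators are products of these.

In particular, $B$ is bounded on $L^p(Y)$ for $p\ge2$. The chain rule, the identity $\partial B=-B(\partial A)B$ and Hölder's inequality then give
$$|\partial_x^j\partial_w^kB[z_1,\dots,z_k]z_0|_{L^p}\le C\prod_{i=0}^k|z_i|_{L^{p_i}},\qquad\sum_i\frac1{p_i}=\frac1p\le\frac12,\quad j+k\le4.\tag{18}$$
The same bounds hold for $A$. They also hold for $f$ and $G$, with $k\ge1$ and without the factor $z_0$.

We study the linear problem
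$$Bz_t+z_x=Dz+g,\qquad z(t,0)-d_0(t)\in\operatorname{ran}\Gamma,\qquad \ell z(t,1)=Fz(t)+d_1(t).\tag{19}$$
Here $A$, $B$ and $S$ are evaluated at a given function $\bar w(t,x)$ with $\|\bar w\|_\infty,\|\bar w_t\|_\infty,\|\bar w_x\|_\infty\le\delta$.

Let $P_\pm(t,x)$ be the positive and negative spectral projections of $B$. A superscript $0$ denotes the case $\bar w=0$. By Assumption 1(iii), the spectra are real and bounded away from zero, and the resolvents are uniformly bounded on fixed contours around the two parts. The Riesz formula and (9) give
$$|P_\pm-P^0_\pm|+|\partial_x(P_\pm-P_\pm^0)|+|\partial_tP_\pm|+\big|(P_--P^c)|_{H_{\mathcal G}}\big|\le C\delta.\tag{20}$$
For small $\delta$, Assumption 2 therefore implies
$$\begin{aligned}|z|&\le C(|P_-(t,0)z|+|d_0|)&&\text{if }z-d_0\in\operatorname{ran}\Gamma,\\ |P_-(t,1)z|&\le C|\ell z|+C\delta|P_+(t,1)z|&&\text{for all }z\in H_{\mathcal G}.\end{aligned}\tag{21}$$

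**Lemma 3 (One-way estimates and linear well-posedness).**

*(a) Let $z\in H^1((0,T)\times(0,1);H_{\mathcal G})$. Put $z_\pm=P_\pm z$ and*
$$k_\pm=P_\pm\big(Bz_t+z_x+(\partial_xP_\pm+B\partial_tP_\pm)z\big).\tag{22}$$
*If $|k_\pm|\le C|z_\pm|+\varrho_\pm$, then*
$$\begin{aligned}{}[\![z_+]\!]&\le C\big(\|z(0)\|+|z_+(\cdot,0)|_\omega+\|\varrho_+\|_\omega\big),\\ [\![z_-]\!]&\le C\big(\|z(0)\|+|z_-(\cdot,1)|_\omega+\|\varrho_-\|_\omega\big).\end{aligned}\tag{23}$$

*(b) If such a function solves (19), then*
$$\|z(t)\|^2\le Ce^{Ct}\Big(\|z(0)\|^2+\int_0^t(\|g\|^2+|d_0|^2+|d_1|^2)\Big).\tag{24}$$

*(c) Let $\bar w$ be smooth in $t$ with values in $L^\infty((0,1)\times Y)$. Let $g,d_0,d_1$ be smooth in $t$ and vanish near $t=0$. Then (19) has a solution in $C^\infty([0,T];H^1)$ that vanishes near $t=0$.*

*Proof.* The projections commute with $B$ and have $S$-orthogonal ranges. Hence
$$\partial_t\langle SBz_\pm,z_\pm\rangle+\partial_x\langle Sz_\pm,z_\pm\rangle=2\langle Sz_\pm,k_\pm\rangle+O(|z_\pm|^2).\tag{25}$$
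Both $\pm\langle SBz_\pm,z_\pm\rangle$ and $\langle Sz_\pm,z_\pm\rangle$ are equivalent to $|z_\pm|^2$. Multiply (25) by $\pm e^{2\omega t}$. Integrate over $[0,t]\times[0,x]$ for $z_+$ and over $[0,t]\times[x,1]$ for $z_-$. Gronwall's lemma in $x$ gives (a).

For (b), use
$$V=\int_0^1\big(\theta\langle SBz_+,z_+\rangle-\langle SBz_-,z_-\rangle\big)dx.$$
Choose $\theta>0$ small, and then $\delta$ small. By (21), the outgoing fluxes absorb the incoming ones up to $C(\|z\|^2+|d_0|^2+|d_1|^2)$. Thus $\dot V\le C(V+\|g\|^2+|d_0|^2+|d_1|^2)$.

For (c), consider $\mathcal A(t)=A(D-\partial_x)$ on the fixed domain
$$\{z\in H^1:\ z(0)\in\operatorname{ran}\Gamma,\ \ell z(1)=Fz\}.$$
The computation in (b), with $t$ frozen, shows that $\mathcal A(t)-C$ is dissipative in the norm $V^{1/2}$.

For $\lambda>C$, solve the ODE $\lambda z-A(Dz-z_x)=k$ from $z(0)=\Gamma\alpha+d_0$. The condition $\ell z(1)=Fz+d_1$ consists of $m$ linear equations for $\alpha\in\mathbb R^m$. By dissipativity their homogeneous version has only the zero solution, so they are always solvable. Hence each $\mathcal A(t)$ is a generator. Taking $k=0$ also gives a bounded lifting of the boundary data.

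The norms $V^{1/2}$ are Lipschitz in $t$, so the family $\mathcal A(t)$ is stable in Kato's sense. For a stable, strongly $C^1$ family of generators with a common domain, the Cauchy problem with a $C^1$ source and initial value in the domain has a classical solution [22, Ch. 5, Thms. 4.8 and 5.3]. Apply this to (19) and successively to its time-differentiated versions, whose data all vanish near $t=0$. Difference quotients and (24) identify the resulting solutions with the time derivatives of $z$. ∎

**Lemma 4 (Decay without loss of derivatives).** *For small $\delta$, every solution $z\in C^\infty([0,T];H^1)$ of (19) satisfies*
$$[\![z]\!]+[\![z_t]\!]+\sup_te^{\omega t}\|z_x\|\le C\mathfrak D,\tag{26}$$
*where*
$$\mathfrak D=\|z(0)\|_{H^1}+\|z_t(0)\|+\sum_{j=0}^1\big(\|\partial_t^jg\|_\omega+|\partial_t^jd_0|_\omega+|\partial_t^jd_1|_\omega\big).$$

*Proof. Step 1: an estimate with loss.* By (21) and (23),
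$$[\![z_-]\!]\le C(\mathfrak D+\|z\|_\omega+\delta[\![z_+]\!]),\qquad[\![z_+]\!]\le C(\mathfrak D+\|z\|_\omega+[\![z_-]\!]).$$
Hence $[\![z]\!]\le C(\mathfrak D+\|z\|_\omega)$. To apply Lemma 2, write
$$z_t+A^cz_x-f_w^cz=(A^c-A)z_x+(AD-f^c_w)z+Ag.$$
By (9) and (19), this is $O(\delta|z_t|+\delta|z|+|g|)$. The distance from $z(t,0)$ to $\operatorname{ran}\Gamma^c$ is $O(|d_0|+\delta|z(t,0)|)$. Therefore
$$[\![z]\!]\le C(\mathfrak D+\delta[\![z_t]\!]).\tag{27}$$

*Step 2: decoupling at high frequency.* At $\bar w=0$, the term of $k_-$ through which rightward waves drive leftward ones is $\mathcal Cz$, where $\mathcal C=P^0_-(D+\partial_xP^0_-)P^0_+$. Define
$$\Xi(x)=-\int_0^\infty e^{sB^0}\mathcal C\,e^{-sB^0}ds,\qquad\text{so that}\qquad B^0\Xi-\Xi B^0=\mathcal C.\tag{28}$$
By the Riesz formula, $e^{sB^0}P_-^0$ and $P_+^0e^{-sB^0}$ decay exponentially in $s$, together with their $x$-derivatives. Thus $|\Xi|+|\Xi'|\le C$.

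Put $\zeta=z_t-\Xi z$. From (19),
$$\begin{aligned}(B\partial_t+\partial_x)z_t&=Dz_t+g_t-B_tz_t,\\(B\partial_t+\partial_x)(\Xi z)&=(B\Xi-\Xi B)z_t+\Xi(Dz+g)+\Xi'z.\end{aligned}$$
Subtracting gives
$$B\zeta_t+\zeta_x=(D-\mathcal C)\zeta+O(\varrho),\qquad\varrho=\delta|\zeta|+|z|+|g|+|g_t|.$$
By construction, $P_-^0(D-\mathcal C+\partial_xP_-^0)P_+^0=0$. In view of (20), the quantities (22) for $\zeta$ therefore satisfy
$$|k_-|\le C(|\zeta_-|+\varrho),\qquad|k_+|\le C(|\zeta_+|+|\zeta_-|+\varrho).$$
At $x=0$ we have $\zeta-(\dot d_0-\Xi z)\in\operatorname{ran}\Gamma$. At $x=1$ we have $\ell\zeta=Fz_t+\dot d_1-\ell\Xi z$. So (21) and (23) give
$$\begin{aligned}{}[\![\zeta_-]\!]&\le C\big(\mathfrak D+[\![z]\!]+|Fz_t|_\omega+\delta[\![\zeta]\!]\big),\\ [\![\zeta_+]\!]&\le C\big(\mathfrak D+[\![z]\!]+[\![\zeta_-]\!]+\delta[\![\zeta]\!]\big).\end{aligned}$$
For small $\delta$ it follows that
$$[\![z_t]\!]\le C(\mathfrak D+[\![z]\!]+|Fz_t|_\omega).\tag{29}$$

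*Step 3: the feedback is of lower order.* Approximate the kernel of $F$ within $\varepsilon$ in $L^2$ by a smooth kernel compactly supported in $(0,1)$. In the smooth part, substitute $z_t=A(Dz+g-z_x)$ and integrate by parts. This gives
$$|Fz_t|\le\varepsilon\|z_t\|+C_\varepsilon(\|z\|+\|g\|).$$
The constant $C_\varepsilon$ does not depend on the plant, because $F$ does not. Fixing $\varepsilon$ small turns (29) into $[\![z_t]\!]\le C(\mathfrak D+[\![z]\!])$. With (27) and a smaller $\delta$, this bounds $[\![z]\!]+[\![z_t]\!]$.

Finally, $\|g(0)\|\le C\mathfrak D$ by (19). Integrating the derivative of $e^{2\omega t}\|g\|^2$ then gives $\sup_te^{\omega t}\|g\|\le C\mathfrak D$. The bound on $z_x$ follows from (19). ∎

For the nonlinear problem, define
$$\mathcal N_T(w)=\sum_{j=0}^3\|\partial_t^jw\|_\omega+\|w\|_{\infty,\omega}+\|w_t\|_{\infty,\omega}+\|w_x\|_{\infty,\omega}+\|w_{tt}(0)\|_{L^4},$$
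$$\mathcal H_T(w)=\sup_{t\le T}e^{\omega t}\sum_{j=0}^2\|\partial_t^jw\|_{H^1},$$
where the $L^4$ norm is taken over $(0,1)\times Y$.

**Lemma 5 (Closing the estimates).** *Let $\bar w$ be smooth in $t$ as in Lemma 3(c), with $\mathcal N_T(\bar w)\le\delta$. Let $w\in C^\infty([0,T];H^1)$ solve (19) with $g=N(x,\bar w)+g^\circ$. For small $\delta$,*
$$\mathcal N_T(w)+\mathcal H_T(w)\le C\big(\mathcal I+\mathcal R+\mathcal N_T(\bar w)^2\big),\tag{30}$$
*where*
$$\mathcal I=\sum_{j\le2}\|\partial_t^jw(0)\|_{H^1}+\|w_{ttt}(0)\|+\|w(0)\|_\infty+\|w_t(0)\|_\infty+\|w_{tt}(0)\|_{L^4},$$
$$\mathcal R=\sum_{j\le3}\big(\|\partial_t^jg^\circ\|_\omega+|\partial_t^jd_0|_\omega+|\partial_t^jd_1|_\omega\big)+\sum_{j\le1}\big(\|\partial_t^jg^\circ\|_{\infty,\omega}+\|\partial_t^jd_0\|_{\infty,\omega}\big).$$

*Proof.* Denote the bracket in (30) by $\mathcal B$, which we may assume finite. For $k=0,1,2$, the function $z=\partial_t^kw$ solves (19) with differentiated boundary data and source
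$$g_k=\partial_t^kg-[\partial_t^k,B]w_t.$$

*Step 1: bounds on individual channels.* Let $k\le1$. On $Y_0$ we have $|z(y)|\le C|z|$. For almost every other $y$,
$$z_t+az_x=A(Dz+g_k)-\int bz_x\,d\nu.$$
By (17) and (19), the right side is bounded by
$$C\big(|z(y)|+|z|+|z_t|+|\partial_t^kg|_{L^\infty}\big).$$
Thus the flux coupling costs one derivative, but only in the mean-square norm.

A backward characteristic reaches $t=0$ or $x=0$ within time $R$. At $x=0$, the boundary condition gives $|z|_{L^\infty}\le C(|z|+|\partial_t^kd_0|_{L^\infty})$. Apply Gronwall's lemma along characteristics, use $H^1\subset C([0,1];H)$, and recover $w_x$ from (19). We obtain
$$\|w\|_{\infty,\omega}+\|w_t\|_{\infty,\omega}+\|w_x\|_{\infty,\omega}\le C(\mathcal B+\mathcal H_T(w)).\tag{31}$$
In particular, $\mathcal N_T(w)$ is finite.

*Step 2: products.* On any bounded interval $I$,
$$\int_I\phi'^4\le C\|\phi\|_{L^\infty(I)}^2\int_I\phi''^2+C|I|\min_I\phi'^4.$$
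To see this, subtract the linear function that vanishes at an endpoint and whose slope is the value of $\phi'$ of least modulus. This at most triples the supremum norm. Then rescale $I$ and apply the Gagliardo–Nirenberg inequality to a function whose derivative has a zero.

Take $\phi=w_t(\cdot,x,y)$. If $T<1$, bound the minimum by the value at $t=0$. Otherwise, split $[0,T]$ into intervals with lengths in $[1,2]$, on which $\min\phi'^4\le4\|\phi\|_{L^\infty}^2\int_I\phi'^2$. In both cases,
$$\|e^{\omega t/2}w_{tt}\|_{L^4((0,T)\times(0,1)\times Y)}\le C\mathcal N_T(w),\tag{32}$$
and the same holds for $\bar w$.

Apart from derivatives of $g^\circ$, each term of $g_k$ and $\partial_tg_k$, $k\le2$, is multilinear in at least two factors. The factors are time derivatives of $\bar w$ or $w$ of orders $0$ to $3$, and at most one comes from $w$. Their total order is at most four.

Hence all factors but one have order at most one, except in the term $\partial_wB[\bar w_{tt}]w_{tt}$. For that term use (18) with exponents $(4,4)$ and (32). For the others use exponents $(2,\infty,\dots,\infty)$. This gives
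$$\|g_k\|_\omega+\|\partial_tg_k\|_\omega\le C(\mathcal B+\delta\mathcal N_T(w)).$$

*Step 3.* Apply Lemma 4 for $k=0,1,2$ and combine with (31). We get $\mathcal N_T(w)+\mathcal H_T(w)\le C(\mathcal B+\delta\mathcal N_T(w))$, and the last term is absorbed. ∎

*Proof of Theorem 1.* Let $\iota=\|w_0\|_Z>0$ be small. In the formulas for $w_1,w_2,\partial_xw_2,w_3$, each product contains at most one derivative of $w_0$ of order two or more. By (18) and the Gagliardo–Nirenberg inequality in $x$, the quantity $\mathcal I$ formed from $w_0,\dots,w_3$ is at most $C\iota$. So is the $C^3$ norm of $d$.

*Approximate solutions.* Put $w^a=\chi(t)\sum_{j\le3}w_jt^j/j!$. Near $t=0$, this function satisfies the closed loop up to the smooth residuals
$$g^a=B(x,w^a)w^a_t+w^a_x-G(x,w^a),\qquad d_0^a=\tfrac{t^3}6w_3(0),\qquad d_1^a=\tfrac{t^3}6(\ell w_3(1)-Fw_3).$$
All three are $O(t^3)$. Let $j_\varepsilon\ge0$ be a mollifier in time supported in $[\varepsilon,2\varepsilon]$. Set $w^\varepsilon=w^a$ for $t\le0$. For $t\ge0$, let $w^\varepsilon$ solve (19) with
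$$\begin{gathered}\bar w=w^a+j_\varepsilon*(w^\varepsilon-w^a),\qquad g=N(x,\bar w)+\chi(t/\varepsilon)g^a,\\ d_0=\chi(t/\varepsilon)d_0^a,\qquad d_1=d+\chi(t/\varepsilon)d_1^a.\end{gathered}\tag{33}$$

On $[0,T]$, the coefficient $\bar w$ is smooth in $t$ and depends on $w^\varepsilon$ only up to time $T-\varepsilon$. Moreover, $w^a$ solves this problem on $[0,\varepsilon/2]$. Lemma 3(c), applied to $w^\varepsilon-w^a$, therefore constructs $w^\varepsilon$ in steps of length $\varepsilon$, as long as $\mathcal N_T(\bar w)\le\delta$.

The cut-off residuals contribute $O(\varepsilon^{1/2})$ to $\mathcal R$. The difference $w^a-j_\varepsilon*w^a$ tends to zero with all its derivatives. Hence, for $\varepsilon$ small depending on $w_0$,
$$\mathcal R\le C\iota,\qquad\mathcal N_T(\bar w)\le2\mathcal N_{T-\varepsilon}(w^\varepsilon)+C\iota,$$
where the term $\mathcal N_{T-\varepsilon}$ is absent for $T\le\varepsilon$. Lemma 5 then gives
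$$\mathcal N_T(w^\varepsilon)+\mathcal H_T(w^\varepsilon)\le C_1\iota+C\big(2\mathcal N_{T-\varepsilon}(w^\varepsilon)+C\iota\big)^2.$$
If $\iota$ is small, induction over the steps shows that $w^\varepsilon$ is global and
$$\mathcal N_T(w^\varepsilon)+\mathcal H_T(w^\varepsilon)\le2C_1\iota\qquad\text{for all }T.\tag{34}$$

*Convergence and uniqueness.* By (34), $\bar w-w^\varepsilon\to0$ uniformly. By (18), the difference $z$ of two approximate solutions solves (19) with $\|g\|\le C\|z\|+o(1)$ and boundary data $o(1)$. Estimate (24) shows that $w^\varepsilon$ converges in $C([0,T];E)$ for every $T$.

The bounds (34) pass to the limit $w$ by weak compactness, and the traces converge by interpolation. Thus $w$ solves the closed loop. The same difference estimate, with $\bar w=w$, gives uniqueness.

*Spatial derivatives.* For almost every $t$, (34) controls $w,w_t,w_{tt}$ in $H^1$ and $w,w_t,w_x$ in $L^\infty$. The identity
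$$w_{tx}=-Bw_{tt}-\partial_wB[w_t]w_t+\partial_wG\,w_t$$
then controls $w_t$ in $H^2$. Differentiating $w_x=G-Bw_t$ once and twice controls $w_{xx}$ and $w_{xxx}$ in $E$. At each stage, every product has at most one factor of order two or more, so (18) applies. This proves (11) for almost every $t$. Continuity in $E$ and weak lower semicontinuity extend it to all $t$. ∎

## 5. Stabilization of Large-Scale Quasilinear Systems

### 5.1. Guarantees Independent of $n$

Let $Y=[0,1]\sqcup Y_0$, with Lebesgue measure on $[0,1]$. The *$n$-channel sampling* of the design model is obtained by replacing each label in $((i-1)/n,i/n]$ by $i/n$ in (3) and in $\Gamma^c$. Its state is a step function, and integrals over $[0,1]$ become averages over the channels. In particular, (8) becomes a feedback whose gains are cell averages of the continuum kernel.

**Theorem 3.** *Let the design model satisfy Assumptions 1 and 2. Suppose that $\Gamma^c$, the functions in (3) and their first derivatives in the state are uniformly continuous. Suppose also that, for large $n$, the samplings satisfy Assumption 1(iii) with a common bound, which is automatic if $b=0$. Then for every $\omega>0$ there are $n_0,\delta,C$ such that, for all $n\ge n_0$ and all admissible $w_0$ with $\|w_0\|_Z\le\delta$, the $n$-channel system under (10) has a global solution satisfying (11).*

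*Proof.* Sampling preserves Assumption 1(i) and (ii). By uniform continuity, (9) holds with $\delta=\delta_n\to0$. If $b=0$, then $A$ is multiplication by a function bounded away from zero for small $w$, and we take $S=I$. Enlarge $R$ to a common bound and apply Theorem 1. ∎

**Example (multi-class traffic).** The continuum version of the model in [19] is
$$\rho_t+\big(V(y)\vartheta(\bar\rho)\rho\big)_x=f,\qquad\bar\rho=\int_0^1\rho\,dy,$$
where $V>0$ is continuous and $\vartheta$ is smooth with $\vartheta>0>\vartheta'$. Let $\rho_*(y)>0$ be continuous. Let $f$ be a source as in Theorem 3 in the variable $w=\rho-\rho_*$, for example one describing exchanges between classes.

Here $Az=V\vartheta z+V\vartheta'\rho\int z\,dy$. Multiplication by $1/(V\rho)$ is a symmetrizer for the continuum and for every number of classes. A number $c\le0$ is in the spectrum exactly when
$$1+\vartheta'\int_0^1\frac{V\rho_*}{V\vartheta-c}\,dy=0.$$
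In congestion, that is, when $\vartheta+\bar\rho_*\vartheta'<0$, there is exactly one such root, and it is negative. Its eigenvector $V\rho_*/(V\vartheta-c)$ is positive.

Hence Assumption 2 holds with $m=1$ and $\Gamma\alpha=\alpha\rho_*$, which fixes the class composition at the inlet. By Theorem 1, one input locally stabilizes the continuum and all $n$-class models with $n$ large, with common constants.

### 5.2. Necessity of Uniform Symmetrizability

**Proposition 1.** *Let $A_0,D_0\in C^1([0,1];\mathcal L(H))$. Suppose that every $w_0\in C_c^\infty((0,1);H)$ is the initial value of some weak solution $w\in C([0,1];E)$ of $w_t+A_0w_x=D_0w$, with arbitrary boundary values, such that $\|w(t)\|\le C_0\|w_0\|$. Then each $A_0(x)$ has a symmetrizer $S$ with $C_0^{-2}\le S\le C_0^2$.*

*Proof.* Fix $x_0\in(0,1)$ and $\phi\in C_c^\infty(\mathbb R;H)$, and take $w_0=\phi((x-x_0)/\varepsilon)$. The functions $w(\varepsilon t,x_0+\varepsilon x)$ have $L^2_x$ norm at most $C_0\|\phi\|_{L^2}$.

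A weak-* limit as $\varepsilon\to0$ solves $z_t+A_0(x_0)z_x=0$ on $\mathbb R$ with initial value $\phi$. Its Fourier transform is $e^{-iktA_0(x_0)}\hat\phi(k)$. Since $\phi$ is arbitrary, $|e^{ikA_0(x_0)}|\le C_0$ for all real $k$. By continuity this also holds at the endpoints.

Following Sz.-Nagy [23], let $S$ be a weak cluster point, as $T\to\infty$, of
$$\frac1{2T}\int_{-T}^T(e^{ikA_0})^*e^{ikA_0}\,dk.$$
It is real, satisfies the stated bounds, and is invariant under the group. Differentiating the invariance relation gives $SA_0=A_0^*S$. ∎

Thus no boundary control stabilizes a family of linearizations in $L^2$ with a uniform overshoot unless the family is uniformly symmetrizable.

## 6. Application to Open-Channel Shear Flows

### 6.1. The Model as an $\infty+1$ System

In this section $z$ is the vertical coordinate. The free-surface hydrostatic Euler equations on $0<x<1$, $z_b(x)<z<z_b(x)+h(t,x)$ are
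$$\mathsf u_t+\mathsf u\mathsf u_x+\mathsf w\mathsf u_z+\mathrm gh_x=\Phi(x,h,q),\qquad\mathsf u_x+\mathsf w_z=0,\tag{35}$$
with the kinematic conditions on the bed and the surface. Here $q=\int\mathsf u\,dz$ is the discharge. The smooth force $\Phi$ describes slope and depth-uniform friction, for example $\Phi=-\mathrm gz_b'-kq^2/h^3$.

The vorticity $\mathsf u_z$ is transported by the flow. We consider flows in which it is positive and strictly monotone in $z$, with constant values $1/\varphi_0$ on the bed and $1/\varphi_1$ on the surface. As in the water-bag formulation [17, 18], we use its level curves as channels.

Let $z=\mathsf Z(t,x,y)$, $y\in[0,1]$, be the curve on which
$$1/\mathsf u_z=\varphi(y):=\varphi_0+(\varphi_1-\varphi_0)y,$$
and let $u(t,x,y)$ be the velocity on it. Then $\mathsf Z_y=\varphi u_y$. Integration by parts gives, for smooth $\phi$,
$$\int\phi'(\mathsf u)\,dz=\kappa(\phi(u)),\qquad\kappa(\psi):=\varphi_1\psi(1)-\varphi_0\psi(0)-(\varphi_1-\varphi_0)\int_0^1\psi\,dy.\tag{36}$$
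Hence $h=\kappa(u)$ and $q=\kappa(u^2/2)$, and (35) becomes
$$u_t+uu_x+\mathrm g\,\kappa(u)_x=\Phi\big(x,\kappa(u),\kappa(u^2/2)\big).\tag{37}$$

Conversely, differentiating (37) in $y$ gives $(\varphi u_y)_t+(u\varphi u_y)_x=0$. So a solution that is increasing and bi-Lipschitz in $y$ solves the semi-Lagrangian form [12, 15] of (35). An increasing step function with $n$ jumps describes an exact flow with $n$ layers of constant vorticity, as in [14].

A steady state has the form $u_*^2/2=\mathcal E(y)+\alpha(x)$, where
$$\big(1+\mathrm g\kappa(1/u_*)\big)\alpha'=\Phi.\tag{38}$$
Fix one with $\alpha$ smooth, $\mathcal E\in C^1[0,1]$, $\mathcal E'>0$ and $u_*>0$. Assume that it is *subcritical*:
$$\mathrm g\int\mathsf u_*^{-2}\,dz>1\qquad\text{for all }x\in[0,1].\tag{39}$$

Its $n$-layer version is obtained by sampling $\mathcal E$ on $n+1$ equal intervals and solving (38) with the same $\alpha(0)$. By (36) and (39), the bracket in (38) is negative. So for large $n$ this steady state exists on $[0,1]$, and it converges uniformly to $u_*$ together with its $x$-derivatives.

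Take $Y=[0,1]$, $\nu=dy+\delta_0+\delta_1$ and $Y_0=\emptyset$. Put $w=(u^2-u_*^2)/2$, using the $n$-layer steady state for layered flows. At the inlet we hold the discharge between any two level curves at its steady value. This means that $w(t,0,\cdot)$ is constant in $y$, so $\operatorname{ran}\Gamma$ consists of the constants.

### 6.2. Stability Result

**Theorem 4.** *Let $\varphi_0\ne\varphi_1$ be positive, and let $u_*$ be a steady flow as above satisfying (39). Then (37), written for $w$, satisfies Assumptions 1 and 2 with $m=1$ and the functional $\ell$ in (41). For every $\omega>0$ there are $n_0,\delta,C$ such that the scalar control (10) gives a global solution satisfying (11) for all admissible data with $\|w_0\|_Z\le\delta$. This holds for the continuum and for every $n$-layer flow with $n\ge n_0$.*

*If the initial velocity is increasing and bi-Lipschitz in $y$, uniformly in $x$, it remains so. Layers of positive initial thickness keep a positive thickness.*

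*Proof.* Multiplying (37) by $u=(u_*^2+2w)^{1/2}$ gives
$$w_t+uw_x+\mathrm gu\,\kappa(w_x/u)=u\big(\Phi-\alpha'-\mathrm g\alpha'\kappa(1/u)\big).$$
This has the form (3) with $a=u>0$, and Assumption 1(i) and (ii) hold. Moreover, $A=u\hat Au^{-1}$, where $\hat A\psi=u\psi+\mathrm g\kappa(\psi)$.

*Spectrum.* For $c$ outside the essential range of $u$, the operator $\hat A-c$ is invertible unless
$$\Delta(c):=1+\mathrm g\kappa\big((u-c)^{-1}\big)$$
vanishes. At a zero, the eigenspace is spanned by $(c-u)^{-1}$.

At the steady state, (36) gives $\Delta(c)=1-\mathrm g\int(\mathsf u_*-c)^{-2}dz$. On either side of the velocity range, $\Delta$ is strictly monotone. It tends to $1$ at infinity and to $-\infty$ at the edge of the range. So it has exactly two real zeros, $c_-<u_*(x,0)$ and $c_+>u_*(x,1)$, and $\pm\Delta'(c_\pm)>0$.

Condition (39) says that $\Delta(0)<0$. Hence $c_-<0$ and $A$ is invertible. By the implicit function theorem, both zeros depend smoothly on $u$ near $u_*(x,\cdot)$ in $X$. The eigenvectors $\psi_\pm=(c_\pm-u)^{-1}$ satisfy $\mathrm g\kappa(\psi_\pm^2)=\Delta'(c_\pm)$.

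*Symmetrizer.* Let $\sigma$ be the sign of $\varphi_1-\varphi_0$, and put $\langle\psi,\psi'\rangle_\kappa=\sigma\kappa(\psi\psi')$. The operator $\hat A$ is symmetric for this form, because
$$\kappa(\psi'\hat A\psi)=\kappa(u\psi\psi')+\mathrm g\kappa(\psi)\kappa(\psi').$$
By (36), the form is positive on one endpoint coordinate and uniformly negative on the rest of $H$. Also $\langle\psi_\sigma,\psi_\sigma\rangle_\kappa>0$. By the Cauchy–Schwarz inequality, the form is therefore uniformly negative on the $\kappa$-orthogonal complement of $\psi_\sigma$. Reversing its sign there gives
$$2\frac{\langle\psi,\psi_\sigma\rangle_\kappa\langle\psi',\psi_\sigma\rangle_\kappa}{\langle\psi_\sigma,\psi_\sigma\rangle_\kappa}-\langle\psi,\psi'\rangle_\kappa.\tag{40}$$
This is an equivalent inner product, and it depends smoothly on $u\in X$. Since $\psi_\sigma$ is an eigenvector, $\hat A$ is self-adjoint for it. Conjugating by $u$ proves Assumption 1(iii).

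If $u$ is a step function, $\hat A$ preserves the step functions. Restricting (40) to them symmetrizes the $n$-layer system with the same bounds.

*Boundary conditions.* The only negative eigenvalue is $c_-$, and its left eigenfunctional is $w\mapsto\kappa(\psi_-w/u_*)$. We therefore take
$$\ell w=\kappa(\psi_-w/u_*)\big|_{x=1}.\tag{41}$$
At the inlet, partial fractions give $\kappa(\psi_-/u_*)=\Delta(0)/(\mathrm gc_-)\ne0$, so $P^c(0)\Gamma^c\neq0$. Thus Assumption 2 holds. Convergence of the steady states gives (9) with $\delta_n\to0$, and Theorem 1 applies.

*Ordering.* For two labels $y>y'$, the difference $\mathsf d=u(y)-u(y')$ solves
$$\mathsf d_t+(\bar u\mathsf d)_x=0,\qquad\bar u=\tfrac12(u(y)+u(y')).$$
Its inlet value is $(\mathcal E(y)-\mathcal E(y'))/\bar u$. The crossing time and $\bar u_x$ are bounded. So along a characteristic, $\mathsf d$ changes by a factor between two positive constants. This proves the last two claims. ∎

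**Remark 2.** The input can be realized by a gate. The outlet discharge differs from its steady value by $\kappa(w(t,1))$. On the incoming eigenvector, $\kappa(u_*\psi_-)=c_-/\mathrm g\ne0$. Prescribing $\ell w$ is therefore equivalent to prescribing the discharge as a linear function of $U$ and the measured outgoing part of $w(t,1)$.

**Remark 3.** The choice of layering matters (compare [14, 15]). Layers with thicknesses $h_i$ and constant velocities $u_1<\dots<u_n$ have the characteristic equation
$$\mathrm g\sum_ih_i(u_i-c)^{-2}=1.$$
If $h_i$ and $u_{i+1}-u_i$ are of order $1/n$, the left side is at least of order $n$ on $[u_1,u_n]$. For large $n$, only two of the $2n$ roots are then real. By Proposition 1, no boundary control stabilizes these linearized systems in $L^2$, although they approximate a stabilizable flow.

## 7. Conclusions and Discussion

Continuum backstepping extends to symmetrizable quasilinear systems coupled through the flux. One kernel, computed without diagonalizing the rightward dynamics, locally stabilizes the continuum and its fine, uniformly symmetrizable approximations with common constants.

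The results are local, use the full state, and are stated for smooth compatible data. We have not quantified how $\delta$ and $n_0$ depend on $\omega$. Proposition 1 shows that a symmetrizer is needed at the equilibrium, but not that it must extend to nearby states as in Assumption 1(iii). For shear flows, we do not cover perturbations of the bed or surface vorticity, profiles with inflection points, or reverse flow. Reverse flow would produce a continuum of leftward speeds and would require a nonlinear counterpart of [5].
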